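# `sinkpeel`: Scalable, asymptotically minimax estimation of knockdown effects in confounded linear Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-seq screens knock down thousands of genes but collect few cells per knockdown, and the measured genes share unmeasured regulators. We determine what such a screen can learn in a linear Gaussian Structural Equation Model (SEM) with an unknown directed acyclic graph (DAG) and arbitrarily correlated errors. There are $p$ genes, $n$ control cells, and $m$ cells for one hard intervention on each gene. Each intervention must displace its target, in root mean square, by at least a fixed fraction of the target's standard deviation. We measure confounding by the dual total correlation $\kappa$ of the errors. We measure accuracy by the relative squared Mahalanobis error of each gene's total effects, capped at one and averaged over genes.

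When $\log p\ll m\ll p\ll n$, the minimax risk over models with $\kappa\le cp$, for fixed $c$, converges to exactly $1-e^{-2c}$. A polynomial-time algorithm, `sinkpeel`, attains this limit without sparsity, faithfulness or a minimum edge weight. In particular, $o(p)$ hidden factors of bounded strength per gene cost nothing asymptotically. The target variances used by `dotears` yield a computable upper bound on the error. We also prove an analogous error bound for discrete networks with hidden variables, assuming positive mechanisms, uniform interventions and a known observational law.

## 1 Introduction

Genome-wide Perturb-seq makes it possible to intervene on nearly every expressed gene and read out the response of all the others [1]. The aim is a causal regulatory network. Breadth comes at the expense of depth, however: the number of cells per knockdown is far smaller than the number of genes. Cell state, batch and unmeasured regulators also act on many genes at once.

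Xue et al. [2] introduced `dotears` for this kind of data. Least squares structure learning [3] is sensitive to the error variances [4], but it identifies the DAG when those variances are known [5]. `dotears` obtains them by observing that a hard intervention leaves only the target's own noise. Its consistency analysis assumes independent errors and at least $p-1$ cells per intervention. A genome-wide screen satisfies neither assumption.

Other approaches to hidden confounding pay in samples or in structure. Single-gene interventions identify confounded linear models [6], but estimating each vector of total effects separately takes on the order of $p$ cells per knockdown (Section 2.2). Sharper rates are known under sparsity [7, 8]. Ancestral relations can be learned by pairwise tests when the relevant effects exceed a margin [9, 10], with logarithmically many samples per test [9]. Observational methods remove confounders when the graph is sparse and the confounders are pervasive [11, 12]. Abundant observational data have also been used to save interventional samples in models without hidden variables [13, 14].

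We show that none of this structure is needed. The control cells offer one candidate network for each ordering of the genes. The cells of a knockdown need only answer a scalar question: does lowering this gene move the linear predictor of this gene? If the answer is approximately no for every gene, a determinant identity bounds the total error by the total amount of confounding. The ordering itself need not be correct.

We turn this observation into `sinkpeel` and prove four results:

**1.)** a finite-sample error bound under arbitrary Gaussian confounding;

**2.)** a matching lower bound, which gives the exact limiting minimax risk;

**3.)** error certificates computed from the target variances of `dotears`;

**4.)** an upper bound for discrete networks with arbitrary positive mechanisms.

We know of no earlier guarantee for dense, confounded networks with $m\ll p$ and no margin condition.

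Several ingredients have precedents. Sinks are removed one at a time in [15, 16], using observational variances. Cholesky residuals of an interventional sample are used in [17] to locate its target. Our treatment of adaptivity resembles the analysis of the sparse vector technique [18]. The principle that bounded information can couple only a few of many variables underlies correlation rounding [19] and Austin's work on dual total correlation [20]. The hope that many causes make confounding easier to handle is the theme of [21].

## 2 Model

### 2.1 Formulation

Let $p\ge2$ and let $X$ be a row vector of $p$ expression values, centered at the control mean. We consider the linear SEM

$$X=XW+\epsilon,\qquad \epsilon\sim N(0,\Omega). \tag{1}$$

The support of $W$ is an unknown DAG. The matrix $\Omega$ is any positive definite matrix, and its off-diagonal entries represent hidden confounding. Put $T=(I-W)^{-1}$ and $\Sigma=\operatorname{Cov}(X)=T^\top\Omega T$. Row $t_k$ of $T$ lists the total effects of gene $k$. Its $k$th entry is $1$, and its other entries vanish outside the descendants of $k$.

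For row vectors write $\langle x,x'\rangle_\Sigma=x\Sigma^{-1}x'^\top$. Then $\|x\|_\Sigma$ is the largest change that a shift by $x$ produces in any linear gene signature, in control standard deviations. The loss of an estimate $\hat t_k$ is

$$\ell_k=\frac{\|\hat t_k-t_k\|_\Sigma^2}{\|t_k\|_\Sigma^2}.$$

Predicting no effect gives $\ell_k=1$.

Since $T\Sigma^{-1}T^\top=\Omega^{-1}$ and $\det T=1$, the dual total correlation [22] of the errors is

$$\kappa=\frac12\Big(\log\det\Omega+\sum_k\log(\Omega^{-1})_{kk}\Big)=\frac12\Big(\log\det\Sigma+\sum_k\log\|t_k\|_\Sigma^2\Big). \tag{2}$$

By Hadamard's inequality $\kappa\ge0$, with equality exactly when the errors are independent. It is bounded by the information that hidden variables carry about the genes.

**Lemma 1.** *Suppose $\epsilon=\epsilon^\circ+\eta$, where the intrinsic noise $\epsilon^\circ\sim N(0,D)$, with $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$, is independent of the hidden input $\eta\sim N(0,\Gamma)$. Let $\mathcal I$ be the mutual information between $X$ and $\eta$. Then $\|t_k\|_\Sigma^2\le\sigma_k^{-2}$ and*

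$$\kappa\le\mathcal I=\tfrac12\log(\det\Sigma/\det D).$$

*If $\operatorname{rank}\Gamma\le r$ and $\Gamma_{kk}\le\Lambda\sigma_k^2$ for all $k$, then $\mathcal I\le\frac r2\log(1+\Lambda p/r)$.*

### 2.2 Interventions

We observe $n$ control cells and $m$ cells under each of $p$ knockdowns, all independent.

**Assumption 1.** Knockdown $k$ replaces the equation for $X_k$ by $X_k=Z$, where $Z\sim N(\mu_k,\tau_k^2)$ is independent of the errors of the other genes. The values $\mu_k$ and $\tau_k\ge0$ are unknown.

**Assumption 2.** For some $\lambda\in(0,1]$ and all $k$, $\ \mu_k^2+\tau_k^2\ge\lambda\Sigma_{kk}$.

Our estimator needs only these two assumptions. For the certificates we sometimes add the variance assumption of `dotears`.

**Assumption 3.** The errors split as in Lemma 1, and $\tau_k^2=\sigma_k^2/\alpha^2$ for a shared $\alpha>0$.

The Gaussian model of [2] is the case $\Gamma=0$ and $\mu_k=0$.

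Under Assumption 1, a cell from knockdown $k$ has the law of

$$X^{(k)}=X+(Z-X_k)\,t_k, \tag{3}$$

where $X\sim N(0,\Sigma)$ is independent of $Z$. Indeed, this vector has $k$th entry $Z$ and satisfies every other structural equation.

Index the cells of this knockdown by $i$, and put $S_k=\sum_i Z_i^2$. Regressing all genes on the target gives

$$y_k=\frac1{S_k}\sum_{i=1}^m Z_iX^{(k)}_i=(1-\xi_k)\,t_k+\xi,\qquad \xi\mid Z_1,\dots,Z_m\sim N(0,\Sigma/S_k). \tag{4}$$

Here $\xi$ is specific to knockdown $k$, and $\xi_k$ is its $k$th entry. The conditional mean of $\|y_k-t_k\|_\Sigma^2$ is $(p-2+\Sigma_{kk}\|t_k\|_\Sigma^2)/S_k$. Thus $y_k$ is accurate when $m\gg p/\lambda$, but in general not when $m\ll p$.

## 3 `sinkpeel`

Let $\hat\Sigma$ be the second moment matrix of the controls. For $k\notin A$, let $b_{k,A}$ be the column vector with entry $1$ at $k$, entries $-\hat\Sigma_{AA}^{-1}\hat\Sigma_{Ak}$ on $A$, and zeros elsewhere. Thus $Xb_{k,A}$ is the residual of gene $k$ after regression on $A$. Define

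$$\theta_k(A)=t_kb_{k,A},\qquad \hat\theta_k(A)=y_kb_{k,A}.$$

If $A$ contains no descendant of $k$, then $\theta_k(A)=1$, whatever the confounding.

**Algorithm.** Start with $R=\{1,\dots,p\}$. While $R$ is nonempty:

1. Choose $k\in R$ maximizing $\hat\theta_k(R\setminus\{k\})$, breaking ties by index.
2. Set $A_k=R\setminus\{k\}$, $\ b_k=b_{k,A_k}$ and $\hat v_k=b_k^\top\hat\Sigma b_k$.
3. Remove $k$ from $R$.

Return the DAG $\hat W$ for which $I-\hat W$ has columns $b_k$, together with the rows $\hat t_k$ of $\hat T=(I-\hat W)^{-1}$.

The vector $b_{k,R\setminus\{k\}}$ is a normalized column of $\hat\Sigma_{RR}^{-1}$, and this inverse changes by a rank-one update at each removal. The total cost is therefore $O(p^3+p^2(n+m))$ operations. There is no tuning parameter, and rescaling the genes does not change the ordering.

### 3.1 One hidden variable defeats noise variances alone

We first show why the score must use the response of genes other than the target.

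**Proposition 1.** *For $\beta\in(0,1)$ and $p\ge3$ there are two models satisfying Assumptions 1–3, with $\lambda$ independent of $p$, such that:*

- *each has $\kappa=0$ and a single hidden variable acting on a single gene;*
- *they have the same $\Sigma$, $D$ and $\alpha$;*
- *any estimator that uses only the controls and the targets' own values has, in one of the two models,*

$$\mathbb E\,\frac1p\sum_k\min(1,\ell_k)\ge\frac{\beta^2(p-2)}{2p}.$$

The models are a stationary autoregressive chain and its reversal. The bound holds for all sample sizes. By Theorem 1 below, the risk of `sinkpeel` vanishes in both models once $m\gg\log p$ and $n\gg p$.

### 3.2 Optimization and consistency

Fix a failure probability $\gamma\in(0,1)$ and put

$$L=\log\frac{8p^2}{\gamma},\qquad u=\sqrt{\frac{12L}{\lambda m}},\qquad \delta=\frac{3(\sqrt p+\sqrt{2L})}{\sqrt n}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $u\le1/9$ and $\delta\le1/2$. With probability at least $1-\gamma$, `sinkpeel` satisfies*

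$$\frac1p\sum_{k=1}^p\ell_k\ \le\ 1-e^{-2\kappa/p}+8u+4\delta .$$

The weights, the degrees and the conditioning of $\Sigma$ enter only through $\kappa$ and $\lambda$. For the proof, see Supplementary Material 6.3.

Lemma 1 and the inequality $1-e^{-x}\le x$ give the following consequence.

**Corollary 1.** *In the setting of Theorem 1, suppose there are at most $r$ hidden factors and $\Gamma_{kk}\le\Lambda\sigma_k^2$ for all $k$. With probability at least $1-\gamma$,*

$$\frac1p\sum_k\ell_k\le\frac rp\log\Big(1+\frac{\Lambda p}r\Big)+8u+4\delta .$$

For fixed $\Lambda$ the first term vanishes whenever $r=o(p)$. The factors need not be pervasive, and they are never estimated.

Under a norm bound, the guarantee transfers to the direct effects.

**Corollary 2.** *Let $K=\|I-W\|_{\rm op}^2\cdot\max_k\Sigma_{kk}\cdot\max_k\|t_k\|_\Sigma^2$. On the event of Theorem 1,*

$$\frac1p\|\hat W-W\|_F^2\le3K\big(1-e^{-2\kappa/p}+8u+4\delta\big).$$

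*If all nonzero weights have magnitude at least $\beta$, thresholding $\hat W$ at $\beta/2$ misclassifies at most $4\|\hat W-W\|_F^2/\beta^2$ entries.*

## 4 Results

### 4.1 The price of confounding is exact

The leading term of Theorem 1 cannot be improved, even by an estimator that knows the control covariance and the causal order.

**Theorem 2.** *Fix $\Sigma\succ0$, $c>0$ and $\lambda\in(0,1]$. Put $V=\max_k\Sigma_{kk}(\Sigma^{-1})_{kk}$ and $M=2(e^{2c}-1)mV$. For every $n$ and every estimator there is a model satisfying Assumptions 1 and 2, with covariance $\Sigma$, causal order $1,\dots,p$ and $\kappa\le cp$, in which*

$$\mathbb E\,\frac1p\sum_k\min(1,\ell_k)\ \ge\ (1-e^{-2c})\Big(1-3\sqrt{\frac{M+1}p}\Big).$$

Combining Theorem 1 with $\gamma=1/p$ and Theorem 2 with $\Sigma=I$ gives our main conclusion.

**Corollary 3.** *Fix $c\ge0$ and $\lambda\in(0,1]$. Let $p\to\infty$ with $m/\log p\to\infty$, $\ m/p\to0$ and $n/p\to\infty$. Taking the supremum over all models that satisfy Assumptions 1 and 2 and have $\kappa\le cp$,*

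$$\inf_{\hat t}\ \sup\ \mathbb E\,\frac1p\sum_k\min(1,\ell_k)\ \longrightarrow\ 1-e^{-2c}.$$

*`sinkpeel` attains this limit without knowing $c$ or $\lambda$.*

The same limit holds if the class is restricted to any given sequence of covariance matrices with bounded $V$. The minimax risk therefore has a plateau. Throughout $\log p\ll m\ll p$, further cells do not lower it to leading order. Once $m\gg p$, direct regression drives it to zero.

### 4.2 Noise variances certify the error

The amount of confounding is unknown in advance, but the target variances bound it. Let $\hat\tau_k^2$ be the unbiased sample variance of gene $k$ in its own knockdown. This is the estimator of [2].

Let $m$ be even, and let $y_k'$ and $y_k''$ be the estimates (4) from the two halves of knockdown $k$. Put $h=9/(m\sqrt\gamma)$ and

$$G=\Big(\frac{\prod_k\hat\tau_k^2}{\det\hat\Sigma}\Big)^{1/p},\qquad \hat N=\frac1p\sum_k\hat\tau_k^2\langle y_k',y_k''\rangle_{\hat\Sigma},\qquad F=\frac{(1-7u)G}{\hat N+h}.$$

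Set $F=0$ if its denominator is not positive.

**Theorem 3.** *In the setting of Theorem 1, suppose $m$ is even and every $\tau_k>0$. The following hold together with probability at least $1-3\gamma$.*

*(a) $F\le e^{-2\kappa/p}+4\delta$, and $\ \frac1p\sum_k\ell_k\le1-F+8u+8\delta$.*

*(b) Under Assumption 3, $\ F\ge e^{-2\mathcal I/p}-16u-2\delta-2\alpha^2h$.*

*(c) Under Assumption 3, for every $\alpha_0\in(0,\alpha]$ and every gene $k$,*

$$\ell_k\le1-(1-9u)\,\frac{\alpha_0^2\hat\tau_k^2}{\hat v_k}+4\delta .$$

Part (a) is a valid certificate with no assumption relating the target variances to the intrinsic noise. Part (b) shows that it is informative under the `dotears` assumption, although $\alpha$ is unknown.

Part (c) certifies individual genes, but needs a lower bound on $\alpha$. Up to a common factor, $\hat v_k/\hat\tau_k^2$ is the $k$th term of the `dotears` loss on the control cells. Evaluated at the output of `sinkpeel`, that loss thus bounds the error gene by gene.

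### 4.3 Discrete networks

The argument does not depend on linearity. Consider a causal Bayesian network on observed variables $X_1,\dots,X_p$, each with $q$ values, and on finitely many finite-valued hidden variables $U$. The DAG is arbitrary, and hidden variables may have observed parents.

Write $f_k$ for the conditional probability of $X_k$ given all its parents, and $\mathsf H$ for entropy in nats. Put

$$\mathcal I=\mathsf H(X)-\sum_{k=1}^p\mathsf H\big(X_k\mid \mathrm{Pa}(k)\big).$$

The chain rule for $\mathsf H(X,U)\ge \mathsf H(X)$ shows that $\mathcal I$ is at most the logarithm of the number of joint values of $U$.

Intervention $k$ sets $X_k$ uniformly at random and yields $m$ samples from a law $P_k$ on the observed variables. Suppose the observational law $P$ is known, and write $g_{k,A}(x)=P(x_k\mid x_A)$. Run the same peeling with the score

$$-\frac qm\sum_{i=1}^m g_{k,A}\big(X_i^{(k)}\big).$$

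This takes $O(p^2m)$ evaluations of conditional probabilities. Estimate $P_k$ by $\hat P_k(x)=P(x)/\big(q\,g_{k,A_k}(x)\big)$.

**Theorem 4.** *Suppose $f_k\ge\rho/q$ for every observed variable, with $\rho>0$. With probability at least $1-\gamma$,*

$$\frac1p\sum_k d_{\rm TV}(\hat P_k,P_k)^2\le\frac2{\rho^2}\left(\frac{\mathcal I}p+q\sqrt{\frac{2\log(2p^2/\gamma)}m}\right).$$

For fixed $q$ and $\rho$, any $o(p)$ hidden binary variables are therefore asymptotically harmless when $m\gg\log p$, however they are connected to the network.

## 5 Discussion

For linear Gaussian DAGs with many controls and $\log p\ll m\ll p$, one number determines the worst-case accuracy of a knockdown screen: the confounding per gene, $\kappa/p$. A greedy algorithm attains that accuracy. The target variances of `dotears` cannot by themselves orient a network with hidden inputs, but they do certify the accuracy achieved.

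The results have limits:

- The graph must be acyclic, and every analyzed gene must be knocked down.
- Apart from Theorem 3(c), the guarantees are averages over genes. They do not imply exact recovery of the graph.
- We do not claim that the remainders $u$ and $\delta$ are optimal, and their constants are conservative.
- Theorem 4 assumes the observational law is known, and we prove no matching lower bound for it.
- We report no simulations or data analysis.

## 6 Supplementary Material

We use the Gaussian tail bound, Hoeffding's inequality, and three further published inequalities.

**(T1)** [23] With probability at least $1-2e^{-s^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix, $n\ge p$, lie within $\sqrt p+s$ of $\sqrt n$.

**(T2)** [24] For i.i.d. nonnegative $Y_1,\dots,Y_j$ and $s>0$,

$$\Pr\Big(\sum_iY_i\le j\,\mathbb EY_1-s\Big)\le\exp\big(-s^2/(2j\,\mathbb EY_1^2)\big).$$

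A Gaussian $Z$ has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hence $\sum_{i\le j}Z_i^2\ge j\,\mathbb EZ^2/2$ except with probability $e^{-j/24}$.

**(T3)** [25] Each of the events $\chi_d^2\ge d+2\sqrt{ds}+2s$ and $\chi^2_d\le d-2\sqrt{ds}$ has probability at most $e^{-s}$.

### 6.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Since $\Omega=D+\Gamma\succeq D$, we have $\|t_k\|_\Sigma^2=(\Omega^{-1})_{kk}\le\sigma_k^{-2}$. Then (2) gives $\kappa\le\frac12\log(\det\Sigma/\det D)$.

The covariance of $X$ given $\eta$ is $T^\top DT$, whose determinant is $\det D$. The upper bound therefore equals $\mathcal I$.

Finally, $2\mathcal I=\log\det(I+D^{-1/2}\Gamma D^{-1/2})$. The matrix $D^{-1/2}\Gamma D^{-1/2}$ has at most $r$ nonzero eigenvalues, with sum at most $\Lambda p$. Concavity of the logarithm finishes the proof. ∎

*Proof of Proposition 1.* Let $D=I$, $\alpha=1$ and $\mu_k=0$. In the first model,

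$$X_1=\eta_1+\epsilon_1^\circ,\qquad X_k=\beta X_{k-1}+\epsilon_k^\circ\quad(k\ge2),$$

with $\operatorname{Var}(\eta_1)=\beta^2/(1-\beta^2)$. The second model reverses the labels.

Both have diagonal $\Omega$, covariance $\Sigma_{ij}=\beta^{|i-j|}/(1-\beta^2)$, and $\lambda=1-\beta^2$. The controls and the target values have the same joint law in both.

Let $t_k$ and $t_k'$ be the effects in the two models, and let $1<k<p$. Both vectors have norm one. Using $\Sigma^{-1}=(I-W)\Omega^{-1}(I-W)^\top$ for the first model,

$$\langle t_k',t_k\rangle_\Sigma=(t_k')_k-\beta(t_k')_{k-1}=1-\beta^2 .$$

Thus $\|t_k-t_k'\|_\Sigma^2=2\beta^2$. For any estimate, the losses in the two models sum to at least $\beta^2$. Since $\beta^2<1$, so do the capped losses. Average over $k$ and over the two models. ∎

### 6.2 Two properties of peeling

The algorithm reuses each knockdown at up to $p$ adaptively chosen sets. The first lemma shows that this reuse is harmless.

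**Lemma 2.** *Suppose the scores of each gene depend only on the controls and on that gene's knockdown. For each $k$ there is a list of $p$ sets, determined by the controls and the knockdowns other than $k$, that contains every set at which the algorithm evaluates the score of $k$.*

*Proof.* Consider a modified run that never removes $k$ and always removes the best-scoring other gene. Let $R_0^k,\dots,R_{p-1}^k$ be its successive sets. They do not depend on the cells of knockdown $k$.

Let $R_s$ be the sets of the actual run. We claim that $R_s=R_s^k$ whenever $k\in R_s$. This holds for $s=0$. If $k\in R_{s+1}$, then $R_s=R_s^k$ by induction, and the gene removed from $R_s$ was not $k$. It was therefore also the best-scoring gene other than $k$, so $R_{s+1}=R_{s+1}^k$.

The required list consists of the sets $R_s^k\setminus\{k\}$. ∎

The second lemma holds for any ordering, correct or not.

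**Lemma 3.** *Let $\theta_k=t_kb_k$. Then $\prod_k\hat v_k=\det\hat\Sigma$, and*

$$\|\hat t_k-t_k\|_{\hat\Sigma}^2=\|t_k\|_{\hat\Sigma}^2-\frac{2\theta_k-1}{\hat v_k}. \tag{5}$$

*Proof.* The vector $\hat\Sigma b_k$ vanishes on $A_k$. If $j\in A_k$, then $b_j$ is supported in $A_k$, so $b_j^\top\hat\Sigma b_k=0$. Hence

$$(I-\hat W)^\top\hat\Sigma\,(I-\hat W)=\operatorname{diag}(\hat v_1,\dots,\hat v_p).$$

Taking determinants gives the first claim. Inverting gives

$$\|x\|_{\hat\Sigma}^2=\sum_j(xb_j)^2/\hat v_j. \tag{6}$$

Now $\hat t_kb_j$ equals $1$ for $j=k$ and $0$ otherwise. The expansions (6) of $t_k-\hat t_k$ and $t_k$ thus differ only in term $k$, by $\big((\theta_k-1)^2-\theta_k^2\big)/\hat v_k$. ∎

### 6.3 Proof of Theorem 1

**The good event.** We require three conditions:

1. $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$.
2. $S_k\ge\lambda m\Sigma_{kk}/2$ for all $k$.
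3. For each $k$, the noise $\xi$ in (4) satisfies $|\xi_k|\le u$, and $|\xi b_{k,A}|\le u$ for every $A$ in the list of Lemma 2.

Condition 1 fails with probability at most $2e^{-L}\le\gamma/4$, by (T1) with $s=\sqrt{2L}$. The hypothesis $u\le1/9$ implies $m\ge972L$. By (T2), condition 2 therefore fails with probability at most $pe^{-L}\le\gamma/8$.

For condition 3, fix $k$. Condition on the controls, the other knockdowns and the target values $Z_i$ of knockdown $k$, and suppose that condition 1 and the bound on $S_k$ hold. The list and the vectors $b_{k,A}$ are now fixed, while $\xi\sim N(0,\Sigma/S_k)$. For each $b=b_{k,A}$,

$$b^\top\Sigma b\le\frac{b^\top\hat\Sigma b}{1-\delta}\le\frac{\hat\Sigma_{kk}}{1-\delta}\le3\Sigma_{kk}.$$

So $\xi b$ and $\xi_k$ have variance at most $6/(\lambda m)$. Each exceeds $u$ in magnitude with probability at most $2e^{-L}$. There are at most $2p^2$ such events over all $k$, contributing at most $\gamma/2$.

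All three conditions thus hold with probability at least $1-\gamma$. Assume that they do.

**Every removed gene has a high true score.** By (4), for each evaluated set,

$$\hat\theta_k(A)=(1-\xi_k)\,\theta_k(A)+\xi b_{k,A}.$$

At any step, the member of $R$ that comes last in a true causal order has no descendants in $R$. Its true score is $1$, so its empirical score is at least $1-2u$. This is true even if earlier removals were wrong.

The chosen gene $k$ has an empirical score at least as large. Hence $(1-\xi_k)\theta_k\ge1-3u$, and

$$\theta_k\ge\frac{1-3u}{1+u}\ge1-4u .$$

**From scores to errors.** Condition 1 gives

$$\frac{\|x\|_\Sigma^2}{1+\delta}\le\|x\|_{\hat\Sigma}^2\le\frac{\|x\|_\Sigma^2}{1-\delta}.$$

Insert this into (5) and use $(1+\delta)/(1-\delta)\le1+4\delta$. We obtain

$$\ell_k\le1+4\delta-(1-8u)\,\frac{1+\delta}{\hat v_k\|t_k\|_\Sigma^2}. \tag{7}$$

By the arithmetic-geometric mean inequality, Lemma 3, the bound $\det\hat\Sigma\le(1+\delta)^p\det\Sigma$, and (2),

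$$\frac1p\sum_k\frac{1+\delta}{\hat v_k\|t_k\|_\Sigma^2}\ \ge\ (1+\delta)\Big(\det\hat\Sigma\,\prod_k\|t_k\|_\Sigma^2\Big)^{-1/p}\ \ge\ e^{-2\kappa/p}.$$

Averaging (7) proves the theorem. ∎

### 6.4 Proof of Corollary 2

We have $\hat W-W=(I-W)(\hat T-T)(I-\hat W)$. By (6), row $k$ of $(\hat T-T)(I-\hat W)$ has squared Euclidean norm at most

$$\max_j\hat v_j\cdot\|\hat t_k-t_k\|_{\hat\Sigma}^2\le\frac{1+\delta}{1-\delta}\,\max_j\Sigma_{jj}\cdot\|t_k\|_\Sigma^2\,\ell_k .$$

Sum over $k$ and apply Theorem 1. Each misclassified entry contributes at least $\beta^2/4$ to $\|\hat W-W\|_F^2$. ∎

### 6.5 Proof of Theorem 2

**A family with covariance $\Sigma$.** Take the Cholesky factorization of $\Sigma$ in the order $1,\dots,p$. Its rows $r_1,\dots,r_p$ are orthonormal for $\langle\cdot,\cdot\rangle_\Sigma$. Row $r_k$ vanishes before coordinate $k$, and its $k$th entry is $\sqrt{v_k}$, where

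$$v_k=\operatorname{Var}(X_k\mid X_1,\dots,X_{k-1})\ge1/(\Sigma^{-1})_{kk}.$$

We may write $X=\sum_j\zeta_jr_j$ with independent standard normal $\zeta_j$. Then $X_k$ depends only on $\zeta_1,\dots,\zeta_k$.

Put $a^2=e^{2c}-1$ and draw independent uniform signs $z_{kj}$ for $j>k$. With $d=p-k$, define

$$t_k=v_k^{-1/2}\Big(r_k+\frac a{\sqrt d}\sum_{j>k}z_{kj}\,r_j\Big)\quad(k<p),\qquad t_p=v_p^{-1/2}r_p .$$

The matrix $T$ with these rows is unit upper triangular. Set $W=I-T^{-1}$ and $\Omega=T^{-\top}\Sigma T^{-1}$, and let $Z\sim N(0,\lambda\Sigma_{kk})$ in knockdown $k$.

Every model in this family has covariance $\Sigma$ and satisfies Assumptions 1 and 2. Since $\|t_k\|_\Sigma^2=(1+a^2)/v_k$ for $k<p$, (2) gives $\kappa=c(p-1)$.

**The posterior.** Fix $k<p$. By (3), the controls and the other knockdowns are independent of the signs in row $k$. For every cell of knockdown $k$, reveal $Z$ and $\zeta_1,\dots,\zeta_k$ to the estimator. This also reveals $\Delta=Z-X_k$. For $j>k$, the cell's coordinate along $r_j$ is

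$$\zeta_j+\frac{a\,\Delta}{\sqrt{d\,v_k}}\,z_{kj}.$$

The signs are therefore independent given the data. Each is observed through a Gaussian channel with signal-to-noise ratio

$$g=\frac{a^2\sum_i\Delta_i^2}{d\,v_k},\qquad \mathbb Eg=\frac{a^2m(1+\lambda)\Sigma_{kk}}{d\,v_k}\le\frac Md .$$

Let $\bar z_j$ be the posterior mean of $z_{kj}$, and let $\zeta$ be standard normal. Then

$$\mathbb E[\bar z_j^2\mid g]=\mathbb E[z_{kj}\bar z_j\mid g]=\mathbb E\tanh(g+\sqrt g\,\zeta)\le g,$$

because $\tanh$ is odd and 1-Lipschitz.

**The risk.** Let $w$ be a unit vector spanning a line that contains $\hat t_k$. Then

$$\min(1,\ell_k)\ge1-\langle w,t_k\rangle_\Sigma^2/\|t_k\|_\Sigma^2 .$$

Splitting the posterior second moment into squared mean and variance gives

$$v_k\,\mathbb E\big[\langle w,t_k\rangle_\Sigma^2\mid\text{data}\big]\le1+\frac{a^2}d\sum_{j>k}\bar z_j^2+\frac{a^2}d .$$

Consequently

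$$\mathbb E\min(1,\ell_k)\ge\frac{a^2}{1+a^2}\Big(1-\frac{M+1}d\Big)_+\ge(1-e^{-2c})\Big(1-\sqrt{\frac{M+1}d}\Big).$$

Sum over $d=1,\dots,p-1$ and use $\sum_d d^{-1/2}\le2\sqrt p$. The Bayes risk is at least

$$(1-e^{-2c})\Big(1-\frac1p-2\sqrt{\frac{M+1}p}\Big),$$

which is at least the stated bound. Some model in the family has risk at least the Bayes risk. ∎

### 6.6 Proof of Theorem 3

We work on the good event of Section 6.3 and add further conditions.

By (T3), and since $L/(m-1)\le u^2/6$, we have $|\hat\tau_k^2/\tau_k^2-1|\le u$ for all $k$, except with probability $2pe^{-L}\le\gamma/4$.

**Part (c).** Lemma 1 gives

$$\|t_k\|_\Sigma^{-2}\ge\sigma_k^2=\alpha^2\tau_k^2\ge\alpha_0^2\hat\tau_k^2/(1+u).$$

Substitute this into (7) and use $(1-8u)/(1+u)\ge1-9u$.

**Accuracy of $\hat N$.** Let $S',S''$ and $\xi',\xi''$ be the quantities in (4) for the two halves of knockdown $k$. By (T2), both $S'$ and $S''$ are at least $m(\mu_k^2+\tau_k^2)/4$ for all $k$, except with probability $\gamma/4$.

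Condition on the controls and all target values. In the rest of this step, norms and inner products use $\hat\Sigma$. We have

$$\langle y_k',y_k''\rangle=(1-\xi_k')(1-\xi_k'')\|t_k\|^2+(1-\xi_k')\langle t_k,\xi''\rangle+(1-\xi_k'')\langle t_k,\xi'\rangle+\langle\xi',\xi''\rangle .$$

The variance of $\xi_k'$ is at most $4/(\lambda m)$. By Cauchy–Schwarz, $1\le\hat\Sigma_{kk}\|t_k\|^2\le\frac32\Sigma_{kk}\|t_k\|^2$. The variance of $\langle t_k,\xi'\rangle$ is therefore at most

$$2\|t_k\|^2/S'\le12\|t_k\|^4/(\lambda m).$$

The same bounds hold for $\xi''$. Except with probability $8pe^{-L}\le\gamma/2$, we thus have, for all $k$,

$$|\xi_k'|,\ |\xi_k''|\le u,\qquad |\langle t_k,\xi'\rangle|,\ |\langle t_k,\xi''\rangle|\le2u\|t_k\|^2 .$$

The first three terms of the expansion then differ from $\|t_k\|^2$ by at most $7u\|t_k\|^2$.

Now diagonalize $\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$, whose eigenvalues are at most $2$. The contribution of the last terms to $\hat N$ becomes a weighted sum of $p^2$ independent products of two independent standard normals. Each weight is at most

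$$\frac{2\hat\tau_k^2}{p\sqrt{S'S''}}\le\frac9{pm}.$$

The sum has mean zero and variance at most $81/m^2$. By Chebyshev's inequality its magnitude is at most $h$, except with probability $\gamma$.

The total failure probability is at most $3\gamma$. With $N=\frac1p\sum_k\hat\tau_k^2\|t_k\|_{\hat\Sigma}^2$, we have shown

$$(1-7u)N\le\hat N+h\le(1+7u)N+2h. \tag{8}$$

**Part (a).** By (8) and the arithmetic-geometric mean inequality,

$$F\le\frac GN\le\Big(\det\hat\Sigma\,\prod_k\|t_k\|_{\hat\Sigma}^2\Big)^{-1/p}\le\frac{1+\delta}{1-\delta}\,e^{-2\kappa/p}\le e^{-2\kappa/p}+4\delta .$$

Combining this with Theorem 1 gives the error bound.

**Part (b).** Under Assumption 3, Lemma 1 gives

$$\alpha^2G\ge\frac{1-u}{1+\delta}\,e^{-2\mathcal I/p},\qquad \alpha^2N\le\frac{1+u}{1-\delta}.$$

By (8),

$$F\ge e^{-2\mathcal I/p}\cdot\frac{(1-7u)(1-u)}{1+\delta}\cdot\Big(\frac{(1+7u)(1+u)}{1-\delta}+2\alpha^2h\Big)^{-1}.$$

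The last two factors lie in $[0,1]$. They are at least $1-8u-\delta$ and $1-8u-\delta-2\alpha^2h$ respectively, which proves the claim. ∎

### 6.7 Proof of Theorem 4

Let $\tilde P$ be the observational law of $(X,U)$, and let $\mathbb E$ denote expectation under $\tilde P$ with the sets $A_k$ held fixed. Positivity of the $f_k$ makes $P$ positive. The law of $(X,U)$ under intervention $k$ is $\tilde P/(qf_k)$. The mean of the score of $k$ at a fixed set $A$ is therefore $-\mathbb E[g_{k,A}/f_k]$.

If $A$ contains no descendant of $k$, then under the intervention $X_k$ is uniform and independent of $X_A$. The mean score is then $-1$.

Put $s=q\sqrt{\log(2p^2/\gamma)/(2m)}$. By Lemma 2 and Hoeffding's inequality, with probability at least $1-\gamma$ every evaluated score is within $s$ of its mean. Each set $R$ contains a variable with no descendants in $R$. Writing $g_k=g_{k,A_k}$, we conclude that

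$$\mathbb E[g_k/f_k]\le1+2s\qquad\text{for every }k .$$

The chain rule gives $\prod_kg_k=P$, so $\sum_k\mathbb E\log(g_k/f_k)=-\mathcal I$. With $\psi(x)=x-1-\log x\ge0$, it follows that

$$\sum_k\mathbb E\,\psi(g_k/f_k)\le\mathcal I+2ps. \tag{9}$$

The measure $\tilde P/(qg_k)$ is a probability distribution whose observed marginal is $\hat P_k$. Marginalizing does not increase total variation, so

$$d_{\rm TV}(\hat P_k,P_k)\le\mathbb E\Big(\frac1{qf_k}-\frac1{qg_k}\Big)_+\le\frac1\rho\,\mathbb E\Big(1-\frac{f_k}{g_k}\Big)_+ .$$

For all $x>0$ we have $(1-1/x)_+^2\le2\psi(x)$. To see this, note that both sides vanish at $x=1$, and compare derivatives for $x\ge1$.

Jensen's inequality now gives

$$d_{\rm TV}(\hat P_k,P_k)^2\le\frac{2}{\rho^{2}}\,\mathbb E\,\psi(g_k/f_k).$$

Averaging over $k$ and applying (9) completes the proof. ∎
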